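# A short proof of the greedy coloring guarantees for staff scheduling with constant workload

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprara, Monaci and Toth showed that, when the workload is constant and there are no infeasible sequences, duties can be assigned to given working blocks whenever enough employees work on each day. They proved separately that two greedy procedures find such an assignment, the second under the assumption that the blocks have equal durations. We derive both results from one inequality, whose proof takes a few lines. The proof does not use the durations, so that assumption can be dropped. The same inequality gives their guarantee for a heuristic based on transportation problems, now for arbitrary durations and finite costs.

An appendix gives a short proof of their description of the maximal cliques of an incompatibility graph. There we need a longer planning horizon than they assume, and we show that some such correction is necessary.

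**Key words.** staff scheduling – interval covers – greedy algorithms – maximum flow – clique inequalities

## 1. Introduction

Staff schedules are often built in two steps. The first fixes the *blocks*, i.e., the periods of consecutive days on which an employee works. The second gives each block a duty, called its *color*. Caprara, Monaci and Toth [4] followed this approach for an emergency call center. Their main theoretical result, announced in their abstract and introduction, is a sufficient condition for the second step to succeed: if the workload is constant and no sequence of duties is forbidden, it is enough that the required number of employees work on each day. They prove this for a procedure that advances all duties together [4, Proposition 5] and, when the block durations are equal, for a procedure that completes one duty at a time [4, Proposition 6].

The mere existence of the assignment is classical. It says that a $k$-fold cover by intervals splits into $k$ covers, a fact attributed to Gallai and Hajós in the survey [5]. It also follows from Berge's theory of balanced matrices [2] and from the existence of balanced interval colorings [1]. An algorithm for a wider class of hypergraphs is given in [6]. The simplest proof we know is the left-to-right sweep of Buchsbaum et al. [3, Section 2.1]. That proof relies on the absence of overlaps from the current day onwards, and it does not apply to the second procedure of [4].

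Our contribution is a single argument for both procedures. We show that, on each day, there are always at least as many unused blocks as uncovered duties. This count is already implicit in [3] and in the proof of [4, Proposition 5]. The step that we have not found in the literature is that the count also survives the choices of the second procedure, for arbitrary durations.

Section 2 states the problem and the procedures. Section 3 contains the proof, which uses no outside result, and compares it with the earlier ones. Appendix A, which is independent of the rest, treats the clique inequalities of [4].

## 2. The color assignment problem

Let $N:=\{1,\dots,n\}$ be the set of days. We are given a finite family of blocks, each a nonempty interval of $N$, with repetitions allowed. As in [4], a working period that wraps around the horizon counts as two blocks. Let $m(j)$ be the number of blocks spanning day $j$.

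We adopt the setting of [4, Section 4.1]: the workload is constant, there are no infeasible sequences, and no color is prescribed in advance. A duty that needs several employees is replaced by as many copies. Thus there are $n_d$ duties, each needing one employee every day.

A duty is *covered* on day $j$ if a block of its color spans $j$. A *feasible color assignment* gives each block at most one color and covers every duty on every day. It can exist only if

$$m(j)\ge n_d\qquad (j\in N). \tag{1}$$

All blocks are initially *available*, i.e., uncolored. A *move* takes a duty $q$ whose first uncovered day is some $h\in N$, and gives color $q$ to an available block $b$ that starts on or before day $h$. (If $b$ ends before $h$, it is simply wasted.) After any sequence of moves, the days on which a duty is covered form an initial segment of $N$. We consider two rules for a move.

- **(A)** No duty is uncovered on a day before $h$.
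- **(B)** Block $b$ spans $h$, and no available block spanning $h$ starts later than $b$.

The three methods of [4] are the following, with ties broken arbitrarily.

- GREEDY_COLOR repeats this step until all duties are covered. It takes a duty whose first uncovered day $h$ is smallest, and an available block with the earliest start. If there is no available block, or the block starts after $h$, it fails. Otherwise it gives the block to the duty.
- GREEDY_COLOR_$k$ handles the duties one after the other. While the current duty has a first uncovered day $h$, it receives a latest-starting available block among those spanning $h$.
- The *transportation heuristic* scans the days in increasing order. On day $j$, it assigns distinct available blocks spanning $j$ to the duties uncovered on $j$, at minimum cost. In our setting all costs are finite.

Splitting duties into copies does not alter the heuristic. Indeed, a copy receives a block only after its previous block has ended, so the residual request of a duty on the current day is the number of its uncovered copies.

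## 3. Assigning block colors

### 3.1. A counting invariant

At any stage, let $a(j)$ be the number of available blocks spanning day $j$, and let $u(j)$ be the number of duties uncovered on day $j$. Since each duty is covered on an initial segment, $u(j)$ is nondecreasing in $j$.

**Proposition 1.** *If (1) holds, then after any sequence of moves, each obeying (A) or (B),*

$$a(j)\ge u(j)\qquad (j\in N). \tag{2}$$

*Proof.* Initially, (2) is (1). Suppose (2) holds before a move that gives block $b$ to a duty with first uncovered day $h$. Only the days $j$ spanned by $b$ are affected.

If $j\ge h$, both $a(j)$ and $u(j)$ decrease by one.

If $j<h$, consider the values after the move. Under (A), $u(j)=0$. Under (B), every available block spanning $h$ starts no later than $b$, and hence spans $j$ too. Therefore

$$a(j)\ \ge\ a(h)\ \ge\ u(h)\ \ge\ u(j), \tag{3}$$

where the middle inequality is the previous case applied to day $h$. ∎

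### 3.2. Correctness of the procedures

The next statement contains Propositions 5 and 6 of [4], as well as the guarantee stated in Section 4.2 of that paper.

**Proposition 2.** *Suppose that the workload is constant, there are no infeasible sequences, and (1) holds. Then* GREEDY_COLOR, GREEDY_COLOR_$k$ *and the transportation heuristic each find a feasible color assignment, whatever the durations of the blocks.*

*Proof.* By (2), a duty that is uncovered on day $h$ always has an available block spanning $h$. So each iteration of GREEDY_COLOR passes the failure test and is a move obeying (A). Likewise, each iteration of GREEDY_COLOR_$k$ finds a block and is a move obeying (B). As every move uses up a block, both procedures terminate, with all duties covered.

When the heuristic reaches day $j$, all earlier days are covered. Its problem for day $j$ is solvable because $a(j)\ge u(j)$, and any solution is a sequence of moves obeying (A). ∎

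Some rule on the moves is needed. Take $n=3$, $n_d=2$ and the blocks $\{1\},\{1,2\},\{2,3\},\{3\}$. After duty 1 has received $\{1,2\}$, giving it $\{2,3\}$ obeys neither rule, and leaves no block for duty 2 on day 2.

### 3.3. The maximum flow formulation

For completeness, we also recover Proposition 4 and Corollary 1 of [4]. Their network has a source $s$, a sink $t$, and a vertex of capacity 1 for each block. Arcs of infinite capacity go

- from $s$ to each block spanning day 1;
- from each block spanning day $n$ to $t$;
- from block $\{h_1,\dots,j_1\}$ to block $\{h_2,\dots,j_2\}$ whenever $h_1<h_2\le j_1+1\le j_2$.

**Corollary 1.** *The maximum flow and the minimum cut of this network both have value $\mu:=\min_{j\in N}m(j)$. In the setting of Section 2, a feasible color assignment exists if and only if $\mu\ge n_d$.*

*Proof.* The blocks on a path from $s$ to $t$ cover $N$. Hence the blocks spanning any one day form a cut, and there is a cut of value $\mu$.

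Proposition 2, applied with $\mu$ duties, gives $\mu$ disjoint families of blocks, each covering $N$. Reduce each family to a minimal cover and sort it by starting day. No block of a minimal cover contains another, so both the first days and the last days increase strictly, and consecutive blocks leave no gap. Each family is thus a path from $s$ to $t$, which yields a flow of value $\mu$.

The last assertion follows from Proposition 2 and the necessity of (1). ∎

### 3.4. Comparison of the proofs

For the existence of the assignment alone, and for GREEDY_COLOR alone, the proofs in [3] and [4] are already only a few lines long. Case (A) above is essentially their count, and we claim no real saving there.

The saving is in the theorem as a whole. The proof of [4, Proposition 6] is a second, separate argument. It proceeds by induction on the number of duties, observes that a duty is covered at most twice on each day, and then examines each run of doubly covered days by index calculations based on the common duration. All of this is replaced by the single line (3), which needs no assumption on the durations. The proof also shows that moves of the two kinds can be mixed in any order.

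## Appendix A

The integer program of [4] has, for each employee, a variable for each block type and starting day, and one for each rest type and starting day. Here days are taken modulo $n$. Let $k_{\min},k_{\max}$ be the extreme durations of the blocks and $d_{\min},d_{\max}$ those of the rests, and put

$$L:=\max\{k_{\max}+d_{\min},\ d_{\max}+k_{\min}\}.$$

We call the variables simply blocks and rests. For a variable $v$, let $\alpha(v)$ be an integer representing its starting day, and let $\beta(v)$ be $\alpha(v)$ plus its duration. In the *incompatibility graph* of [4, Appendix A], distinct variables $v,v'$ are adjacent if, for some choice of representatives,

$$\alpha(v)<\beta(v')+g\quad\text{and}\quad\alpha(v')<\beta(v)+g. \tag{4}$$

Here $g=d_{\min}$ for two blocks, $g=k_{\min}$ for two rests, and $g=0$ for a block and a rest.

For integers $p,p'$ with $-k_{\min}\le p-p'\le d_{\min}$, let $K(p,p')$ consist of

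- the blocks having a representative with $\alpha<p$ and $\beta\ge p'$;
- the rests having a representative with $\alpha<p'$ and $\beta\ge p$.

These sets are the supports of the left-hand sides of inequalities (13) of [4], through the substitution $p=j+\ell+1$, $p'=j+k_{\min}$. Each of them is a clique, since its defining inequalities imply (4).

**Proposition 3.** *If $n>3(L-1)$, every maximal clique of the incompatibility graph is one of the sets $K(p,p')$.*

*Proof.* Let $C$ be a maximal clique. Note that (4) implies $|\alpha(v)-\alpha(v')|\le L-1$. Fix one member of $C$, and choose representatives of the others that satisfy (4) with it. The difference between any two chosen starts is at most $2(L-1)$ in absolute value. It is congruent modulo $n$ to a difference for which (4) holds, and the latter is at most $L-1$ in absolute value. As $n>3(L-1)$, the two differences coincide. Thus (4) holds for all pairs in $C$ with the chosen representatives.

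Let $\sigma$ and $\tau$ be the latest starts of a block and of a rest in $C$, respectively, with value $-\infty$ if there is none. Put

$$p:=1+\max\{\sigma,\ \tau-k_{\min}\},\qquad p':=1+\max\{\tau,\ \sigma-d_{\min}\}.$$

Then $-k_{\min}\le p-p'\le d_{\min}$. A block $v\in C$ has $\alpha(v)\le\sigma<p$. By (4), it also has $\tau<\beta(v)$ and $\sigma<\beta(v)+d_{\min}$, i.e., $\beta(v)\ge p'$. The argument for a rest is symmetric. Hence $C\subseteq K(p,p')$, and equality follows from maximality. ∎

Proposition 7 of [4] reaches this conclusion through eight intermediate facts, assuming only $n>2L$. That assumption is not sufficient. Let $n=12$, and let each employee have two blocks of duration 4, one block of duration 1 and three rests of duration 1, so that $L=5$. The blocks of duration 4 starting on days 1, 5 and 9 are pairwise adjacent. However, the blocks of duration 4 in any $K(p,p')$ start within five cyclically consecutive days, so no $K(p,p')$ contains all three.

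In this example $n=3(L-1)$, so the strict inequality in Proposition 3 cannot be relaxed in general. The computational instances of [4] are unaffected, since they all have $L\le 11$ and $n\ge 42$.
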